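# Semiparametric posterior limits for the variance of a normal mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kleijn (2013) [12] conjectured a Bernstein–von Mises theorem for the kernel scale $\sigma$ of a Dirichlet mixture of normals, provided that the efficient Fisher information is non-singular. We show that the assertion fails at every distribution satisfying this condition. We then determine the marginal posterior limit when the mixing distribution has a positive, continuous density, a case in which the information vanishes. With $K_n=\log n/(2\log\log n)$, the posterior for $K_n^4(\sigma^2-\sigma_0^2)$ converges to a point mass at a universal constant $\tau_*\approx3.40$. This is the upper end of the range of values that no test can reject. The posterior therefore contracts at the best possible local rate, while its credible intervals have asymptotic coverage zero.

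**Contents.** 1 Introduction. 2 Efficiency and bias. 3 Moments under perturbation. 4 Local expansion of the likelihood. 5 Bounds for integrated likelihoods. 6 Main results. 7 Proofs.

## 1 Introduction

Let $X_1,X_2,\ldots$ be i.i.d. from $P_0=P_{\sigma_0,F_0}$ in the normal location mixture model
$$p_{\sigma,F}(x)=\int_0^1\phi_\sigma(x-z)\,dF(z),\qquad \sigma\in[\sigma_-,\sigma_+]\subset(0,\infty).\tag{1}$$
We give $\sigma$ a thick prior and $F$ an independent Dirichlet prior $D_\alpha$, and ask what the marginal posterior says about $\sigma$. Kleijn (2013) [12, subsection 7.3] conjectured that
$$\sup_B\Bigl|\Pi\bigl(\sqrt n(\sigma-\sigma_0)\in B\mid X^n\bigr)-N_{\tilde\Delta_n,\tilde I^{-1}}(B)\Bigr|\xrightarrow{P_0}0,\tag{2}$$
whenever the efficient information $\tilde I$ is non-singular. Here $\tilde\Delta_n=\tilde I^{-1}\mathbb G_n\tilde\ell$ and $\tilde\ell$ is the efficient score.

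We show that $\tilde I>0$ exactly when $F_0$ has finite support, and that (2) fails at every such $F_0$. That leaves the question behind the conjecture: what is the marginal posterior at a truly nonparametric $F_0$, and are its credible intervals confidence intervals? Our main theorem says that, if $F_0$ has a positive, continuous density, then for every $\epsilon>0$,
$$\Pi\Bigl(\bigl|K_n^4(\sigma^2-\sigma_0^2)-\tau_*\bigr|>\epsilon\Bigm|X^n\Bigr)\xrightarrow{P_0}0,\qquad K_n=\frac{\log n}{2\log\log n}.\tag{3}$$
The constant depends neither on $P_0$ nor on the prior. With the Volterra operator $Vg(s)=\int_s^1g$, it is the largest $\tau$ such that
$$\sum_{j\ge0}\frac{(-\tau)^j}{j!}\int_0^1(V^jg)^2\ge0\quad\text{for all }g\in L_2[0,1].\tag{4}$$
We prove that $\pi^2/4\le\tau_*<7/2$. A Ritz approximation, which the proofs do not use, gives $\tau_*\approx3.40$.

General theory for marginal posteriors covers locally normal problems (Bickel and Kleijn (2012) [3], Castillo and Rousseau (2015) [7]) and locally exponential ones (Kleijn and Knapik (2012) [13]). For mixture priors, Chae (2015) [8] obtains normal limits in models with symmetric errors, and Franssen, Nguyen and van der Vaart (2024) [10] do so in frailty and errors-in-variables models. In model (1), Ghosal and van der Vaart (2001) [11] prove contraction of the density at rate $\log n/\sqrt n$. Ascolani (2026) [1] studies the mixing distribution at finite mixtures with a known kernel. Estimation of an unknown noise level is known to involve logarithmic rates (Butucea and Matias (2005) [6]). The closest result to ours is that of Bariletto, Le, Rinaldo and Ho (2026) [2], who bound the posterior rate for the kernel variance by $\log\log n/\log n$, for general compactly supported $F_0$. We know of no earlier exact rate, limit or coverage statement for this posterior.

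The mechanism behind (3) is as follows. The data fix about $2K_n$ moments, so that, given $\sigma$, the moments of $F$ are those of $F_0$ under a heat flow (sections 3 and 4). Up to constants, the prior density of these moments is the inverse square of their Hankel determinant (section 5). The determinant vanishes at $\tau_*$ and the resulting singularity is not integrable, so it absorbs all posterior mass.

Several ingredients come from elsewhere. The first root of the Hankel determinant is the variance estimator of Lindsay (1989) [14]; see also Wu and Yang (2020) [18]. Volterra operators are familiar limits of differentiation on polynomials (Böttcher and Dörfler (2010) [5]). Our description of the prior uses the matrix models of Dumitriu and Edelman (2002) [9]. Their connection with Dirichlet processes is established, for the classical ensembles, by Nakano, Trinh and Trinh (2026) [15].

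### Notation and conventions

Throughout, $\sigma_0\in(\sigma_-,\sigma_+)$, the prior for $\sigma$ has a positive, continuous density, and $\alpha$ has a positive density $\alpha'\in C^2[0,1]$. We write $Pf=\int f\,dP$, $\mathbb P_n$ for the empirical measure, $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$ and $H$ for the Hellinger distance. Constants $c,C$ change from line to line. Dependence of a constant on a compact set $I$ is always shown, as in $c_I,C_I$. Terms $o(1)$ and the meaning of "large $n$" may depend on $I$.

With $\partial$ denoting differentiation and $N$ standard normal, $e^{t\partial^2/2}f(z)=Ef(z+\sqrt tN)$, where $\sqrt t$ is imaginary for $t<0$. For polynomials,
$$P_{\sigma,F}\,e^{-\sigma^2\partial^2/2}f=Ff,\qquad e^{t\partial^2/2}(pq)=\sum_j\frac{t^j}{j!}\,(\partial^je^{t\partial^2/2}p)(\partial^je^{t\partial^2/2}q).\tag{5}$$

In sections 3–5 and 7 we replace $X$ by $2X-1$, so that mixing distributions live on $[-1,1]$. There we assume:

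**(F)** $F_0$ is bounded below by a positive multiple of Lebesgue measure, and has a continuous density $w$ in a neighbourhood of each endpoint.

On this scale we put $w_\pm=w(\pm1)$, $K=K_n$, $m=2K$ and
$$t=\sigma^2-\sigma_0^2=4\tau/K^4,$$
so that $\tau$ is the quantity in (3). Note that $m^m=n^{1+o(1)}$ and $C^m=n^{o(1)}$.

The polynomials of degree at most $d$ form $\mathcal P_d$. We write $\|\cdot\|$ for the norm of $L_2(F_0)$, and $\|\cdot\|_1,\|\cdot\|_\infty$ for Lebesgue norms on $[-1,1]$. The inequalities of Markov, Bernstein and Nikolskii [4] give, for $f\in\mathcal P_d$ and $z\in\mathbb C$,
$$\|f'\|_1+\|f\|_\infty\le Cd^2\|f\|_1,\quad \|f'\|_\infty\le d^2\|f\|_\infty,\quad |f(z)|\le(1+2|z|)^d\|f\|_\infty,\tag{6}$$
as well as $|f^{(j)}|\le Cd^{j+1}\|f\|_1$ for $j\le2$ on compact subsets of $(-1,1)$. Chebyshev expansions are written $f=\sum_l[f]_lT_l$.

## 2 Efficiency and bias

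As in [12], $\tilde\ell$ is the part of the score for $\sigma$ that is orthogonal to the scores of all smooth, two-sided nuisance submodels. For $\psi\in L_2(P_0)$ put $b_\psi(z)=\int\psi(x)\phi_{\sigma_0}(x-z)\,dx$. This function is entire, and it vanishes identically only if $\psi=0$.

**Lemma 2.1** (Efficient information). *$\tilde I>0$ if and only if $F_0$ has finite support.*

*Proof.* Orthogonality of $\tilde\ell$ to the scores of the paths $(1+sg)\,dF_0$ forces $b_{\tilde\ell}=0$ on the support of $F_0$. If the support is infinite, then $\tilde\ell=0$ (cf. [17, example 25.35]).

If the support is $\{z_1,\ldots,z_k\}$, put $\Omega=\prod_j(z-z_j)^2$ and $g=e^{-\sigma_0^2\partial^2/2}\Omega$. The functional $P_{\sigma_0,F}g=F\Omega$ is minimal at $F_0$, so $g$ is orthogonal to all nuisance scores. Its inner product with the score for $\sigma$ is $\sigma_0F_0\Omega''>0$. ∎

In particular the no-bias identity $b_{\tilde\ell}\equiv0$, which motivates the conjecture in [12], holds only when $\tilde I=0$. The posterior cannot ignore this bias.

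**Lemma 2.2** (Bias at finite mixtures). *Let $F_0$ have finite support, let $\psi\in L_2(P_0)$ be non-zero with $P_0\psi=0$, and let $r<\infty$. Put $h=\sqrt n(\sigma-\sigma_0)$. Then the $P_0^n$-probability that $\Pi(|h-\mathbb G_n\psi|\le r\mid X^n)\ge1/2$ does not tend to one.*

*Proof.* Let $k$ be the number of atoms. For $\theta=(\sigma,F)$ define
$$\rho(\theta)=|\sigma-\sigma_0|+\sum_{j\le2k}|(F-F_0)z^j|,\qquad v(\epsilon)=\Pi(\rho\le\epsilon),$$
and, for small $\rho$, the bias $\beta(\theta)=\sigma-\sigma_0-P_\theta\psi$. We need three facts.

(a) Interpolate $z\mapsto\phi_{\sigma_0}(x-z)$ at the double zeros of $\Omega$, and note that $\Omega\ge0$ and $F\Omega\le C\rho$. For small $\rho$ this gives $|p_\theta/p_0-1|\le\rho W$, with a fixed $W\in L_4(P_0)$. Hence sequences with $\rho(\theta_n)=O(n^{-1/2})$ are contiguous to $P_0^n$. By Le Cam's third lemma, $\mathbb G_n\psi-\sqrt nP_{\theta_n}\psi$ tends to $N(0,P_0\psi^2)$ under them.

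(b) Prescribing the first $k$ stick-breaking atoms and weights up to $c\epsilon$ shows that $v(\epsilon)/\epsilon^d\to\infty$ as $\epsilon\downarrow0$, for some $d\ge1$. Take near-maximizers of this ratio over $[\epsilon',\infty)$ and let $\epsilon'\downarrow0$. We obtain arbitrarily small $\epsilon$ with $v(\lambda\epsilon)\le2\lambda^dv(\epsilon)$ for all $\lambda\ge1$.

(c) There is an $a\in(0,1]$ such that $\Pi(\rho\le\epsilon,|\beta|\le\delta\epsilon)\le C\delta^av(C\epsilon)$ for small $\epsilon$ and all $\delta<1$. To see this, choose a closed interval $A$ on which $\Omega$ and $b_\psi$ have no zeros. Write $F=(1-s)F_1+sF_2$, where $s=F(A)$ and $F_1,F_2$ are the normalized restrictions to $A^c,A$. Under the prior, $s$, $F_1$ and $F_2$ are independent and $s$ is Beta$(\alpha(A),\alpha(A^c))$.

If $\rho\le\epsilon$, then $s\le C\epsilon$ and $\rho(\sigma,F_1)\le C\epsilon$. In that case $\beta$ is affine in $s$, with slope bounded away from zero. So $s$ is confined to a subinterval of $[0,C\epsilon]$ of length $C\delta\epsilon$. With $a=\min(1,\alpha(A))$, the probability is at most $C\delta^a\,\Pi(s\le\epsilon)\,\Pi(\rho(\sigma,F_1)\le C\epsilon)\le C\delta^av(C'\epsilon)$.

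Now suppose that the assertion is false. Fix a large $L$, let $\epsilon\downarrow0$ along the values in (b), and put $n=\lfloor L^2/\epsilon^2\rfloor$. Let $\hat\mu=((\mathbb P_n-P_0)x^j)_{j\le2k}$, with expectation $\mu(\theta)$. Then $|\mu|\le C\rho$ and $\rho\le C(|\mu|+|\sigma-\sigma_0|)$. Let $p$ be the probability of
$$\{|\mathbb G_n\psi|+\sqrt n|\hat\mu|\le C_1L\}\cap\{|h-\mathbb G_n\psi|\le r\}$$
under the Bayesian joint law of $(\theta,X^n)$.

First condition on $X^n$, and bound its marginal law below by $\int_{\rho\le\epsilon}P^n_\theta\,d\Pi$. By (a) and our supposition, $p\ge v(\epsilon)/4$ if $C_1$ is large.

Next condition on $\theta$. If $2^j\epsilon<\rho\le2^{j+1}\epsilon$ and $j$ is at least a suitable constant $j_0$, the event forces $\sqrt n|\hat\mu-\mu|\ge c2^jL$. This has probability at most $C(2^jL)^{-d-1}$, so by (b) these shells contribute at most $Cv(\epsilon)/L$. Within $\{\rho\le2^{j_0}\epsilon\}$, the part with $|\beta|\le\epsilon/\sqrt L$ has mass at most $CL^{-a/2}v(\epsilon)$, by (b) and (c). On the remainder the event has probability at most $C/L$, by (a). Thus $p\le CL^{-a/2}v(\epsilon)$, a contradiction for large $L$. ∎

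## 3 Moments under perturbation

By (5), $P_{\sigma,F}$ and $P_0$ share their first $l$ moments exactly when $F$ agrees on $\mathcal P_l$ with the functional
$$L_tf=F_0\,e^{-t\partial^2/2}f.$$
For degrees of order $K$, positivity of $L_t$ is decided within distance $K^{-2}$ of the endpoints.

### 3.1 The limiting quadratic form

For $g\in L_2[0,1]$ let $u_g(y)=\int_0^1J_0(2\sqrt{ys})\,g(s)\,ds$, with $J_0$ the Bessel function. This Hankel transform is an isometry into $L_2(0,\infty)$, and $u_g'=-u_{Vg}$. Define
$$\Lambda_\tau f=-\sum_{j\ge1}\frac{(-\tau/2)^j}{j!}f^{(2j-1)}(0),\qquad Q_\tau(g)=\int_0^\infty e^{-\tau\partial^2/2}(u_g^2)=\int_0^1g^2+\Lambda_\tau(u_g^2).$$

**Lemma 3.1** (Critical value). *Condition (4) is equivalent to $Q_\tau\ge0$. It holds exactly on a half-line $(-\infty,\tau_*]$, with $\pi^2/4\le\tau_*<7/2$. For $\tau<\tau_*$ we have $Q_\tau(g)\ge c_\tau\int g^2$ with $c_\tau>0$. For $0\le\tau\le7/2$,*
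$$\Lambda_\tau(yu_g^2)\ge-0.9\int_0^\infty yu_g^2\,dy.\tag{7}$$

*Proof.* See section 7. ∎

### 3.2 Orthogonal polynomials

Given a functional $L$, let $\Phi_j$ be its monic orthogonal polynomials, as far as they exist, and put $h_j=L\Phi_j^2$. Then
$$\Phi_{j+1}=(z-b_j)\Phi_j-a_j\Phi_{j-1},\qquad a_j=h_j/h_{j-1}.$$
The Jacobi matrix $\mathcal J$ has diagonal $b_0,b_1,\ldots$ and off-diagonal $\sqrt{a_1},\sqrt{a_2},\ldots$. For $L=F_0$, comparison with Legendre and Chebyshev polynomials gives $4^jh_j\asymp1$. Since $F_0$ has support $[-1,1]$ and an almost everywhere positive derivative, Rakhmanov's theorem [16] gives $a_j\to1/4$ and $b_j\to0$. The normalized Hankel determinant
$$\Delta_d(\tau)=\frac{\det(L_tz^{i+j})_{i,j\le d}}{\det(F_0z^{i+j})_{i,j\le d}}$$
is a polynomial in $\tau$. Where $L_t$ is positive definite it equals $\prod_{j\le d}h_j(L_t)/h_j(F_0)$.

**Lemma 3.2** (Perturbed moments). *Let $K\to\infty$ be arbitrary, $t=4\tau/K^4$ and $d/K\to1$. Let $I\subset(-\infty,\tau_*)$ be compact. For large $K$, uniformly in $\tau\in I$:*

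*(i) $L_tf\ge c_IF_0f$ for $f=p^2$ with $p\in\mathcal P_d$. If $\tau\ge0$, this also holds for $f=(1\pm z)p^2$.*

*(ii) $h_d(L_t)/h_d(F_0)\to1$, $\ 2^d\|\Phi_d(L_t)-\Phi_d(F_0)\|\to0$, $\ a_d(L_t)\to1/4$ and $b_d(L_t)\to0$.*

*(iii) $\Delta_d(\tau)\ge c_I$. If $\tau\ge0$, then $\Delta_d(\tau)\le C(\tau_*-\tau)$.*

*For fixed $\tau>\tau_*$, in contrast, there are $p\in\mathcal P_d$ with $\|p\|=O(1)$ and $\limsup L_tp^2<0$.*

*Proof.* See section 7. ∎

### 3.3 Posterior concentration

Under our assumptions on the prior, theorem 5.1 of [11] says that for some $C$,
$$\Pi\bigl(H(P_{\sigma,F},P_0)>C\log n/\sqrt n\mid X^n\bigr)\xrightarrow{P_0}0.\tag{8}$$
If $f\in\mathcal P_l$ and $g=e^{-v\partial^2/2}f$ with $v$ bounded, then (6) and Cauchy–Schwarz give, uniformly over the model,
$$Pg^2\le C^{l+1}l!\,\|f\|_\infty^2,\qquad|Pg-P_0g|\le C^{l+1}\sqrt{l!}\,\|f\|_\infty H(P,P_0).\tag{9}$$

**Lemma 3.3** (Marginal rate). *There is a $\tau_1\ge4$ such that $\Pi(-\tau_1\le\tau\le\tau'\mid X^n)\to1$ in probability for every $\tau'>\tau_*$. Moreover, there are uniformly consistent tests of $P_0$ against $\{\tau\ge\tau'\}$.*

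*Proof.* Put $t'=4\tau'/K^4$ and choose $\delta>0$ with $(1-\delta)^4\tau'>\tau_*$. Lemma 3.2, with $(1-\delta)K$ in place of $K$, gives $f=p^2$ of degree at most $(1-\delta)m$, with $\|f\|_\infty\le Cm^2$ and $L_{t'}f\le-c$. Let $g=e^{-(\sigma_0^2+t')\partial^2/2}f$. Then $P_0g\le-c$, whereas $P_{\sigma,F}g\ge0$ whenever $t\ge t'$. By (9), these alternatives are at Hellinger distance at least $n^{-(1-\delta)/2+o(1)}$, so (8) applies. Since $Pg^2=o(n)$, the statistic $\mathbb P_ng$ provides the tests.

For $t<0$, take $k=\lfloor m/8\rfloor$, $q=(1-T_k)/(k^2(1-z))$ and $f=(1-z^2)q^4$. On $[-1,1]$ we have $0\le q\le\min\{1,2/(k^2(1-z))\}$. Hence $0\le f\le1$ there, $\|f\|_1\le Ck^{-4}$, and $f=O(k^{-8})$ away from $z=1$. Outside $[-1,1]$ we have $f\le0$, and $f\le-2(z-1)$ for $z\ge1$. As $L_t=F_0*N(0,|t|)$, condition (F) gives $L_tf\le Ck^{-4}-c|t|$. For large $\tau_1$ and $\tau<-\tau_1$ this is below $-m^{-4}$, while $Ff\ge0$. Apply (9) with $v=\sigma^2$ and $l\le m/2$, and then (8). ∎

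## 4 Local expansion of the likelihood

It is convenient to free the total mass. Let $\Gamma=\xi_0F$, where $\xi_0$ has an independent uniform prior on $[1/2,2]$. Put
$$u=p_{\sigma,\Gamma}/p_0-1,\qquad\ell_n=\sum_{i\le n}\log(1+u(X_i))-nP_0u.$$
The function $e^{\ell_n}$ is the original likelihood ratio times $\xi_0^ne^{-n(\xi_0-1)}$. Using it as a likelihood leaves the posterior for $(\sigma,F)$ unchanged, and (8) and (9) remain valid for $P_{\sigma,\Gamma}$.

### 4.1 Diagonal coordinates

For $R\ge2$ let $\mathbb E_R$ be the space of sequences with $|c|_R=\sum_{l\ge0}R^{-l}|c_l|<\infty$, with unit vectors $e_l$. A sequence acts on entire functions by $c(f)=\sum_lc_l[f]_l$. Define
$$Ac(x)=c\bigl(\phi_{\sigma_0}(x-\cdot)\bigr)/p_0(x).$$
For complex $z$, the $L_q(P_0)$-norm of $\phi_{\sigma_0}(\cdot-z)/p_0$ is at most $e^{C_q(1+|z|^2)}$. Cauchy's formula for Chebyshev coefficients, on an ellipse of size $\sqrt l$, therefore gives $\|Ae_l\|_{P_0,q}\le C_q^{l+1}/\sqrt{l!}$. In particular, $A$ is bounded from $\mathbb E_R$ to $L_2(P_0)$.

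**Lemma 4.1** (Diagonalization). *There exist an orthonormal basis $(q_l)$ of $L_2(P_0)$, numbers $s_l>0$ with $s_l/s_{l-1}\asymp l^{-1/2}$, and a matrix $Y$ such that*
$$Ac=\sum_ls_l(Yc)_l\,q_l.$$
*On every $\mathbb E_R$, $Y$ is bounded with bounded inverse, and $|Ye_l-e_l|_R=o(|e_l|_R)$.*

*Proof.* See section 7. ∎

Thus $Y$ is an invertible, compact perturbation of the identity. Its leading blocks $Y_M$, with indices $0,\ldots,M$, have uniformly bounded inverses for large $M$, and we may write
$$(Yc)_{\le M}=Y_M\bigl(c_{\le M}+B_Mc_{>M}\bigr),\qquad\|B_M\|_{\mathbb E_R\to\mathbb E_R}\to0\ \text{ for every }R.\tag{10}$$
Taking a Schur complement also gives $\det Y_{M+1}/\det Y_M\to1$.

### 4.2 Local asymptotic normality

From now on $|\tau|\le\tau_1$, and
$$c_l=\Gamma(e^{t\partial^2/2}T_l)-F_0T_l=(\Gamma-L_t)(e^{t\partial^2/2}T_l).$$
By (6), $|c_l|\le C$ for $l\le3m$, and $|c_l|\le3(3+2\sqrt{|t|l})^l$ for all $l$. Hence
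$$\sup_{\tau,\Gamma}|c_l|\cdot\|Ae_l\|_{P_0,q}\le(C_q/\sqrt m)^l\qquad(l\ge m),\tag{11}$$
and termwise application of the heat operator gives $u=\sum_lc_lAe_l$. Let $\bar c$ be $c$ truncated to $l\le3m$, and put
$$y=Y\bar c,\qquad\lambda_l=\sqrt n\,s_l,\qquad G_l=\mathbb G_nq_l,\qquad\mathcal N_\tau=\Bigl\{\Gamma:\sum_l\lambda_l^2y_l^2\le m^3\Bigr\}.$$

**Lemma 4.2** (Likelihood expansion). *The posterior mass of $\{|\tau|\le\tau_1,\Gamma\notin\mathcal N_\tau\}$ tends to zero in probability. Uniformly over $|\tau|\le\tau_1$ and $\Gamma\in\mathcal N_\tau$,*
$$\ell_n=\sum_l\bigl(\lambda_ly_lG_l-\tfrac12\lambda_l^2y_l^2\bigr)+o_{P_0}(1).\tag{12}$$

*Proof.* Let $\bar u=A\bar c$. By (11), $u-\bar u$ has an envelope with $L_4(P_0)$-norm $n^{-3/2+o(1)}$. For $g_l=e^{-\sigma_0^2\partial^2/2}T_l$ we have $P_0(g_lAe_k)=\delta_{kl}$, so that $c_l=P_0(ug_l)=P_0(\bar ug_l)$ for $l\le3m$. By (9), $|c_l|\le n^{-1/2+o(1)}\sqrt{l!}$ for these $l$, both on $\mathcal N_\tau$ and on the Hellinger ball in (8). On both sets $u$ therefore has an envelope with $L_4$-norm $n^{-1/2+o(1)}$.

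Since $u^2\le6(\sqrt{1+u}-1)^2+|u|^3$, we obtain $nP_0\bar u^2\le C\log^2n\le m^3$ on the Hellinger ball. This proves the first assertion. The envelopes also give $\ell_n=\sqrt n\,\mathbb G_n\bar u-\frac n2\mathbb P_n\bar u^2+o_{P_0}(1)$. Finally,
$$n|(\mathbb P_n-P_0)\bar u^2|\le n^{o(1)}\sum_{k,l\le3m}\sqrt{k!\,l!}\;|(\mathbb P_n-P_0)(Ae_k\,Ae_l)|,$$
and the right side has expectation at most $n^{-1/2+o(1)}$. Lemma 4.1 now gives (12). ∎

## 5 Bounds for integrated likelihoods

### 5.1 The Dirichlet prior in Jacobi coordinates

Let $\xi=(h_0,b_0,a_1,b_1,\ldots)$. The entries $\xi_0,\ldots,\xi_l$ and the moments of order at most $l$ determine each other. Since $h_j=L\Phi_j^2$ and $b_jh_j=L(z\Phi_j^2)$, this triangular map satisfies
$$\partial(Lz^l)/\partial\xi_l=h_{\lceil l/2\rceil-1}\qquad(l\ge1).\tag{13}$$
Let $\gamma$ be the total mass of $\alpha$, and put
$$U(z)=2\int\log|z-z'|\,d\alpha(z')-\log\alpha'(z).$$
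Let $\Pi_N$ be the law of the $N$-point probability measure whose Jacobi parameters have density proportional to
$$1\{\operatorname{spec}\mathcal J\subset(-1,1)\}\;e^{-\operatorname{Tr}U(\mathcal J)}\prod_{j=1}^{N-1}a_j^{\gamma_j-1},\qquad\gamma_j=\gamma(1-j/N).\tag{14}$$

**Lemma 5.1** (Approximation of the prior). *$\Pi_N$ converges weakly to $D_\alpha$.*

*Proof.* Let $z_i$ and $\pi_i$ be the atoms and weights, and put $\mathcal V=\prod_{i<j}|z_i-z_j|$. Then $\prod_{j<N}h_j=\mathcal V^2\prod_i\pi_i$. The Jacobian of the moments with respect to $(z,\pi)$ is the confluent Vandermonde determinant $\mathcal V^4\prod_i\pi_i$. With (13) this gives $dz\,d\pi/\prod\pi_i=da\,db/\prod a_j$, as in [9]. So the weights are Dirichlet$(\gamma/N,\ldots,\gamma/N)$, independently of the atoms, which have density proportional to $\mathcal V^{2\gamma/N}e^{-\sum U(z_i)}$. It suffices to show that the empirical measure $\rho_N$ of the atoms tends to $\rho=\alpha/\gamma$ in probability.

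Relative to $\rho^{\otimes N}$, the atoms have density proportional to $e^{\gamma NE_N}$, where
$$E_N=N^{-2}\sum_{i\ne j}\log|z_i-z_j|-2\iint\log|z-z'|\,d\rho_Nd\rho+\iint\log|z-z'|\,d\rho\,d\rho.$$
Under $\rho^{\otimes N}$ the mean of $E_N$ is $O(1/N)$, so the normalizer is bounded below by Jensen's inequality. The kernel $\frac12\log(z^2+\delta^2)$ is conditionally negative definite and exceeds $\log|z|$ by a non-negative function with integral $\pi\delta$. Substituting it gives $E_N\le C\delta+N^{-1}\log(1/\delta)$. The density is therefore at most $e^{o(N)}$, and Hoeffding's inequality completes the proof. ∎

### 5.2 The prior density of the identified coordinates

Let $M$ be the last index with $\lambda_M\ge1$. It suffices to prove (3) along subsequences on which $\lambda_M$ either diverges or stays bounded. In the second case we lower $M$ by one. Thus we may assume
$$\lambda_M\to\infty,\qquad\lambda_{M+1}=O(1),\qquad M/m\to1.$$
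Write $\Delta=\Delta_{\lfloor M/2\rfloor}$. For $M-6\le M'\le M$ define the boxes
$$\mathcal B_{M'}=\{(y_0,\ldots,y_{M'}):|y_l|<\lambda_l^{-1/2}\text{ for all }l\le M'\}.$$

**Theorem 5.2** (Prior density). *There are numbers $\mu_n>0$ with the following property. Let $I\subset[-\tau_1,\tau_*)$ be compact, $n$ large and $\tau\in I$. On $\mathcal B_{M'}$, the prior law of $y_{\le M'}$ given $\tau$ has a density bounded above by $C\mu_n\Delta(\tau)^{-2}$. If $\tau\ge0$ and $M'=M$, the density is bounded below by $c\mu_n\Delta(\tau)^{-2}$.*

*Proof.* See section 7. ∎

It is essential that $c$ and $C$ do not depend on $I$. The same uniformity carries over to the integrated likelihood $S_n(\tau)=\int_{\mathcal N_\tau}e^{\ell_n}\,d\Pi(\Gamma)$.

**Theorem 5.3** (Integrated likelihood). *There are random variables $Z_n>0$ and $\zeta_n=O_{P_0}(1)$ such that, for every compact $I\subset[-\tau_1,\tau_*)$, with probability tending to one,*
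$$S_n(\tau)\le e^{\zeta_n}Z_n\Delta(\tau)^{-2}\quad(\tau\in I),\qquad S_n(\tau)\ge e^{-\zeta_n}Z_n\Delta(\tau)^{-2}\quad(\tau\in I,\ \tau\ge0).$$

*Proof.* Let $E_{M'}$ be the event $y_{\le M'}\in\mathcal B_{M'}$. Since $\lambda_l\ge cm^3\lambda_M$ for $l\le M-6$, we have $\mathcal N_\tau\subset E_{M-6}$. On $E_{M-6}$, formula (10) at level $M-6$ and the bound $|c_l|\le C$ give $|\bar c|_2\le C2^{-M}$. Hence $|y_l|\le C2^{l-M}$. The terms $l>M$ in (12) are then bounded by
$$C\sum_{l>M}\bigl(2^{l-M}\lambda_l|G_l|+4^{l-M}\lambda_l^2\bigr)=O_{P_0}(1).$$
Up to a factor $e^{O_{P_0}(1)}$, we may thus replace $e^{\ell_n}$ by
$$\prod_{l\le M}e^{G_l^2/2}\,e^{-(\lambda_ly_l-G_l)^2/2}.$$
Let $Z_n=\mu_n\prod_{l\le M}e^{G_l^2/2}\sqrt{2\pi}/\lambda_l$. Because $EG_l^2\le1$ and $\sum_{l\le M}\lambda_l^{-1}\to0$, we may assume that $\sum_{l\le M}G_l^2\le m^2$ and that $|G_l|\le\lambda_l^{1/2}/2$ for all $l\le M$.

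By theorem 5.2, the integral over $E_M$ is at most $CZ_n\Delta^{-2}$. On $E_{M'}\setminus E_{M'+1}$, the Gaussian factor with index $M'+1$ is at most $e^{-\lambda_{M'+1}/8}$. Theorem 5.2 at level $M'$ bounds the integral over this set by
$$CZ_n\Delta^{-2}\,e^{-\lambda_{M'+1}/8}\prod_{M'<l\le M}\lambda_l=o(Z_n\Delta^{-2}).$$
This proves the upper bound.

For the lower bound, restrict to the part of $E_M$ where $\sum_{l\le M}(\lambda_ly_l-G_l)^2\le m^2$. This set lies in $\mathcal N_\tau$. In the variables $\lambda_ly_l-G_l$ its standard normal measure tends to one. Apply the lower bound of theorem 5.2. ∎

## 6 Main results

We return to the interval $[0,1]$. The assumptions on the prior are those of section 1.

### 6.1 Main theorems

**Theorem 6.1** (Marginal posterior limit). *Let $F_0$ satisfy (F). Then (3) holds for every $\epsilon>0$.*

*Proof.* By lemmas 3.3 and 4.2, it remains to bound the posterior mass of $\{-\tau_1\le\tau\le\tau_*-\epsilon,\ \Gamma\in\mathcal N_\tau\}$. The prior density of $\tau$ is asymptotically flat on bounded sets. For fixed $\delta\in(0,1)$, theorem 5.3 and lemma 3.2(iii) show that, with probability tending to one, this mass is at most
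$$C\,\frac{\int_{-\tau_1}^{\tau_*-\epsilon}S_n(\tau)\,d\tau}{\int_{\tau_*-2\delta}^{\tau_*-\delta}S_n(\tau)\,d\tau}\le\frac{C_\epsilon\,e^{2\zeta_n}}{\delta\cdot\delta^{-2}}=C_\epsilon\,e^{2\zeta_n}\,\delta.$$
Neither $C_\epsilon$ nor the tight sequence $\zeta_n$ depends on $\delta$. Let $\delta\downarrow0$. ∎

**Corollary 6.2** (Credible intervals). *Under (F), every posterior quantile of $\sigma^2$ of fixed order in $(0,1)$ equals $\sigma_0^2+(\tau_*+o_{P_0}(1))K_n^{-4}$. An interval between two such quantiles has length $o_{P_0}(K_n^{-4})$ and contains $\sigma_0^2$ with probability tending to zero.*

The constant $\tau_*$ also has a meaning that does not refer to a prior.

**Theorem 6.3** (Detection boundary). *Let $F_0$ satisfy (F) and put $\sigma_n^2=\sigma_0^2+\tau K_n^{-4}$. If $\tau>\tau_*$, there are uniformly consistent tests of $P_0$ against $\{P_{\sigma,F}:\sigma\ge\sigma_n\}$. If $0\le\tau<\tau_*$, there are $F_n$ such that the total variation distance between $P^n_{\sigma_n,F_n}$ and $P_0^n$ tends to zero.*

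*Proof.* The first assertion is part of lemma 3.3. For the second, work on $[-1,1]$ and choose $\delta>0$ with $(1+\delta)^4\tau<\tau_*$. Apply lemma 3.2(i) with $(1+\delta)K$ in place of $K$ and $d=\lfloor(1+\delta)K\rfloor$. The Jacobi matrix of $L_t$ of size $d+1$ then has its spectrum in $(-1,1)$. The associated Gauss quadrature $F_n$ is a probability measure on $[-1,1]$ that agrees with $L_t$ on $\mathcal P_{2d+1}$. So $c_l=0$ for $l\le2d+1$, and (11) gives $nP_0u^2\le n^{-\delta+o(1)}\to0$. ∎

Thus no procedure improves on the rate $K_n^{-4}$ locally uniformly. The data cannot distinguish between the values of $\tau$ in $[0,\tau_*)$, and the Dirichlet prior selects the upper end of this range with apparent certainty.

### 6.2 Finite mixtures

**Theorem 6.4** (Failure of the Bernstein–von Mises limit). *Assertion (2) is false at every $P_0$ with $\tilde I>0$.*

*Proof.* By lemma 2.1, $F_0$ has finite support. Assertion (2) would contradict lemma 2.2 with $\psi=\tilde I^{-1}\tilde\ell$ and $r=2\tilde I^{-1/2}$. ∎

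We have not determined the limit for infinitely supported $F_0$ that violate (F), for example when the density vanishes at an endpoint.

## 7 Proofs

**Proof of lemma 3.1.** Differentiation is bounded on the space of the functions $u_g$, so the product formula in (5) applies to them. It gives
$$Q_{\tau-a}(g)=\sum_j\frac{a^j}{j!}\,Q_\tau\bigl(V^je^{aV^2/2}g\bigr).\tag{15}$$
Taking $\tau=0$ proves the equivalence with (4). Taking $a>0$ shows that the closed set $\{\tau:Q_\tau\ge0\}$ contains all points to the left of any of its points. Since $V$ has norm $2/\pi$, the series (4) alternates with decreasing terms for $0\le\tau\le\pi^2/4$.

We have $u_g^{(i)}(0)=(-1)^i\int s^ig/i!$. For $g=1$ this yields
$$Q_\tau(1)=1+\sum_{j\ge1}\frac{(-\tau/2)^j\binom{4j}{2j-1}}{j!\,(2j-1)!\,(2j)^2}=1-\frac\tau2+\frac{7\tau^2}{96}-\frac{11\tau^3}{2880}+\frac{143\tau^4}{1548288}-\cdots.$$
At $\tau=7/2$ the terms decrease in size from $j=1$ on, and the five displayed terms sum to less than $-0.006$. Hence $\tau_*<7/2$.

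The form $\Lambda_\tau(u_g^2)$ is a norm limit of forms of finite rank. So $Q_\tau$ is the identity plus a compact form, and $\ker Q_{\tau_*}$ is finite-dimensional. Suppose $Q_{\tau_*-a}(g)=0$ with $a>0$. By (15), this kernel contains $V^je^{aV^2/2}g$ for all $j$. Since $V$ has no eigenvalues, $g=0$. Compactness now gives the lower bound for $\tau<\tau_*$.

For (7) we may assume $\int yu^2=1$, where $u=u_g$. Integration by parts against test functions shows that the Hankel transform of order one of $\sqrt y\,u$ is $k=-\sqrt s\,g'$, in the sense of distributions on $(0,\infty)$. Thus $k$ is supported in $[0,1]$, has unit $L_2$-norm, and $\sqrt y\,u(y)=\int_0^1J_1(2\sqrt{ys})k(s)\,ds$. For $u_i=u^{(i)}(0)$, Cauchy–Schwarz and then Leibniz's rule give
$$|u_i|\le\frac1{(i+1)!\sqrt{2i+2}},\qquad|(u^2)^{(i)}(0)|\le\frac{\binom{2i+2}{i+1}}{2\sqrt{i+1}\,(i+2)!}.$$
Now
$$\Lambda_\tau(yu^2)=\Bigl(\frac\tau2u_0^2-\frac{3\tau^2}4u_0u_2\Bigr)-\frac{3\tau^2}4u_1^2+\frac{5\tau^3}{48}\bigl(2u_0u_4+8u_1u_3+6u_2^2\bigr)-\sum_{j\ge4}\frac{(-\tau/2)^j(2j-1)}{j!}(u^2)^{(2j-2)}(0).$$
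The first bracket is at least $-9\tau^3u_2^2/32$. For $0\le\tau\le7/2$, the four terms are bounded below by $-0.06$, $-0.58$, $-0.15$ and $-0.05$ respectively. ∎

**Proof of lemma 3.2.** *Reduction to the endpoints.* Let $f$ have degree at most $3K$. Split the integral $F_0f''$ at $\pm(1-\delta)$. The interior part, and $f'$ at the splitting points, are $O(K^3)\|f\|_1$. Near the endpoints use $\|f''\|_1\le CK^4\|f\|_1$ and the continuity of $w$. Since $\delta$ is arbitrary,
$$F_0f''=w_+f'(1)-w_-f'(-1)+o(K^4)\|f\|_1.$$
Apply this to $f^{(2j-2)}$ and sum over $j$, using (6). With $f^\pm(y)=2K^{-2}f(\pm(1-2y/K^2))$ we obtain
$$L_tf=F_0f+\sum_\pm w_\pm\Lambda_\tau f^\pm+o(1)\|f\|_1,\tag{16}$$
uniformly for bounded $\tau$. Also $|(f^\pm)^{(i)}(0)|\le C^{i+1}\|f\|_1$. Hence $|L_tf|\le C_IF_0|f|$. For bounded $\|f\|_1$, we may pass to locally uniform limits on $\mathbb C$ in $\Lambda_\tau f^\pm$.

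*Limits of polynomials.* Put $p_\pm(y)=\sqrt2K^{-1}p(\pm(1-2y/K^2))$, so that $(pq)^\pm=p_\pm q_\pm$. Let $p\in\mathcal P_d$ have coefficients $p_k$ in the orthonormal Legendre basis. Let $g_K$ equal $Kp_k/\sqrt{2k+1}$ on $[k^2/K^2,(k+1)^2/K^2)$. Then $\int g_K^2=\int p^2dz$. The $k$-th Legendre polynomial, evaluated at $1-2y/K^2$, is
$$\sum_i\frac{(k+i)!}{(k-i)!\,i!^2}\Bigl(-\frac y{K^2}\Bigr)^i=J_0\bigl(2\sqrt y\,k/K\bigr)+o(1),$$
uniformly in $k\le2K$ and locally uniformly in $y\in\mathbb C$. So if $\int p^2dz=O(1)$, then along a subsequence $p_+\to u_g$, where $g$ is a weak limit of $g_K$. The same holds for $p_-$.

Conversely, given $g$, approximate it in $L_2$ by such step functions with $k<d-\sqrt K$. Multiply the resulting polynomials by $((1+z)/2)^{\lfloor\sqrt K\rfloor}$. We obtain $q\in\mathcal P_{d-1}$ such that $q_+1_{[0,K^2]}\to u_g$ in $L_2$ and $q\to0$ uniformly away from $z=1$. By (16), $L_tq^2\to w_+Q_\tau(g)$. This proves the last assertion of the lemma.

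*(i)* It suffices to consider sequences with $F_0f=1$ and convergent $\tau$. For $f=p^2$, subsequential limits $f^\pm_\infty$ of $f^\pm$ have the form $u_g^2$. For $f=(1-z)p^2$, (6) gives $\int p^2dz\le CK^2$. Applying the preceding paragraphs to $p/K$ and $(1-z)p$, we find that $f_\infty^+$ has the form $yu_g^2$ and $f^-_\infty$ the form $u_g^2$. The case $(1+z)p^2$ is symmetric. In all cases lemma 3.1 gives $\Lambda_\tau f_\infty^\pm\ge-(1-c)\int f^\pm_\infty$, for some $c\in(0,1)$ depending on $\tau$. By Fatou's lemma, $\sum_\pm w_\pm\int f_\infty^\pm\le1$. So (16) gives $\liminf L_tf\ge c$.

*(ii)* Let $e$ be the $F_0$-orthonormal polynomial of degree $d$. It is orthogonal to the polynomials $q$ constructed above, so every limit of $e_+$ is orthogonal to every $u_g$. Hence $e_+\to0$, and likewise $e_-\to0$. By (16), $(L_t-F_0)(ep)=o(1)\|p\|$ uniformly in $p\in\mathcal P_{d+1}$.

Write $\Phi_d(L_t)=h_d(F_0)^{1/2}(e-p)$ with $p\in\mathcal P_{d-1}$. Then $c_I\|p\|^2\le L_tp^2=L_t(ep)=o(1)\|p\|$, so $\|p\|\to0$. It follows that $L_t(e-p)^2\to1$ and $L_t(z(e-p)^2)=b_d(F_0)+o(1)$. Applied to $d$ and $d-1$, this gives all the claims.

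*(iii)* Regard $\partial$ as an operator on $\mathcal P_d\subset L_2(F_0)$. Its squared Hilbert–Schmidt norm is $\int\sup_{\|p\|\le1}p'(z)^2\,dF_0(z)$. By (F), the supremum is at most a constant times the sum of the squared derivatives of the orthonormal Legendre polynomials. That sum has Lebesgue integral $\sum_{k\le d}(k+\frac12)k(k+1)$, and it is $O(K^4)$ on interior compacts. So $\|\partial\|_{HS}^2\le CK^4$.

The operator $e^{-t\partial^2/2}$ has determinant one, so (5) gives
$$\Delta_d(\tau)=\det\Bigl(\mathrm{id}+\sum_{j\ge1}\frac{(-t)^j}{j!}(\partial^*)^j\partial^j\Bigr).$$
The sum has bounded trace norm, locally uniformly in complex $\tau$. For $\tau\in I$ the eigenvalues of the operator in brackets are at least $c_I$, by (i) and the boundedness of $e^{\pm t\partial^2/2}$. This gives the lower bound. By (i) and the last assertion of the lemma, $\Delta_d$ has a real zero that tends to $\tau_*$. Cauchy's estimate bounds $\Delta_d'$ on $[0,4]$, which gives the upper bound. ∎

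**Proof of lemma 4.1.** Put $\kappa=\sigma_0^{-2}$, $v=\kappa x$ and $r(v)=F_0e^{vz-\kappa z^2/2}$. Multiplication by $r$ maps $L_2(P_0)$ isometrically onto $L_2(\nu)$, where $d\nu=r^{-1}dN(0,\kappa)$. Under this map $Ac$ becomes $c(e^{vz-\kappa z^2/2})$.

*Orthogonal polynomials for $\nu$.* Let $\pi_l$ be orthonormal in $L_2(\nu)$, with $v\pi_l=\mathfrak a_{l+1}\pi_{l+1}+\mathfrak b_l\pi_l+\mathfrak a_l\pi_{l-1}$. Integration by parts gives Freud's identities
$$\frac l{\mathfrak a_l}=\frac{\mathfrak a_l}\kappa+\int\frac{r'}r\pi_l\pi_{l-1}\,d\nu,\qquad\mathfrak b_l=-\kappa\int\frac{r'}r\pi_l^2\,d\nu.$$
Since $|r'/r|\le1$, we have $\mathfrak a_l=\sqrt{\kappa l}+O(1)$ and $\mathfrak b_l=O(1)$. By the recurrence, the moments of $v/\sqrt l$ under $\pi_l^2\,d\nu$ tend to those of a symmetric arcsine law. As $r'/r\to\pm1$ at $\pm\infty$, it follows that $\mathfrak b_l\to0$. The zeros $v_i$ of $\pi_l$ therefore satisfy $\sum v_i=o(l)$, $\sum v_i^2\sim\kappa l^2$ and $\max|v_i|=O(\sqrt l)$. For $E_l(s)=\prod_i(1-v_is)$ this means
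$$E_l(s/l)\to e^{-\kappa s^2/2}\quad\text{locally uniformly on }\mathbb C.\tag{17}$$

*A basis of $\mathbb E_R$.* Define $(Zc)(f)=c(zf)$. Then $Z$ is bounded and $Ze_l=(e_{l-1}+e_{l+1})/2$ for $l\ge2$. Define also $Se_l=(e_{l-1}-e_{l+1})/(2l)$ for $l\ge2$, and $Se_1=e_0-e_2/2$. We have $e_l(e^{vz})=2I_l(v)$ for $l\ge1$, with $I_l$ the modified Bessel function. By the Bessel recurrence, $S$ divides this transform by $v$. For $l\ge1$ put
$$f_l=e^{-\kappa/2}\,e^{\kappa Z^2/2}E_l(S)e_l.$$

For $j\le l$, the bound $l!/(l-j)!\ge(l/e)^j$ gives $|(lS)^je_l|_R\le(2eR)^j|e_l|_R$. Let $\vartheta$ denote the shift of indices. For fixed $j$ and $l\to\infty$, $(lS)^j$ acts on $e_l$ asymptotically as $((\vartheta^{-1}-\vartheta)/2)^j$. By (17), the coefficients of $E_l(s/l)$ decay faster than any geometric sequence, uniformly in $l$. Dominated convergence and the identity $(\vartheta^{-1}+\vartheta)^2-(\vartheta^{-1}-\vartheta)^2=4$ give
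$$|f_l-e_l|_R=o(|e_l|_R)\quad\text{for every }R.$$

Redefine $f_l=e_l$ for $l<l_0$, and let $We_l=f_l$. For large $l_0$, $W$ is invertible on $\mathbb E_2$ by the Neumann series. On every $\mathbb E_R$ it is then a compact perturbation of the identity with dense range, hence invertible.

*The image basis.* Let $s_l'$ be $2e^{-\kappa/2}/(2^ll!)$ divided by the leading coefficient of $\pi_l$. Then $s_l'/s_{l-1}'=\mathfrak a_l/(2l)$. For $l\ge l_0$,
$$Af_l=2e^{-\kappa/2}E_l(1/v)I_l(v)=s_l'\sum_{i\ge0}\frac{l!\,(v^2/4)^i}{i!\,(l+i)!}\,\pi_l(v).$$
Define $\mathcal T\pi_l=Af_l/s_l'$. In the basis $(\pi_l)$, the $i$-th summand is a band matrix with at most $4i+1$ diagonals and entries bounded by $C^i/i!$. Along each diagonal, its entries converge to those of $(\kappa(\vartheta+\vartheta^*)^2/4)^i/i!$. So $\mathcal T$ is a compact perturbation of the invertible operator $\exp(\kappa(\vartheta+\vartheta^*)^2/4)$. The range of $A$ is dense, by uniqueness of Laplace transforms. Therefore $\mathcal T$ has dense range and is invertible.

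Apply Gram–Schmidt to the vectors $\mathcal T\pi_l$ to obtain $(q_l)$. Then $\mathcal T\pi_l=\sum_k\mathcal U_{kl}q_k$, where $\mathcal U$ and $\mathcal U^{-1}$ are upper triangular and bounded on $\ell_2$. Put $s_k=\mathcal U_{kk}s_k'$ and $W'_{kl}=\mathcal U_{kl}s_l'/s_k$. Both $W'$ and its inverse are unit upper triangular, with entries bounded by $Cs_l'/s_k'$. Since $\sum_{k<l}R^{l-k}s_l'/s_k'\to0$, the matrix $Y=W'W^{-1}$ has all the stated properties. ∎

**Proof of theorem 5.2.** We first prove the bounds under $\Pi_N$, for $N$ large depending on $n$. In steps 1–3, $M$ stands for any of the levels $M'$, and $d=\lfloor M/2\rfloor$. Coordinates with index at most $M$ form the *head*, and the others form the *tail*. Heads are measured by $|x|=\sum_{l\le M}2^{M-l}|x_l|$.

*Step 1: heads close to $L_t$.* Let $L$ be a functional on $\mathcal P_M$, and put $x_l=(L-L_t)T_l$. For $f\in\mathcal P_M$, the sine coefficients of $f(\cos\theta)\sin\theta$ are bounded by $C\|f\|_1$. They equal $([f]_l-[f]_{l+2})/2$, with $[f]_0$ doubled. Hence $|[f]_l|\le C(M-l+1)\|f\|_1$, and
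$$|(L-L_t)f|\le C|x|\,F_0|f|.\tag{18}$$
On $\mathcal P_d$ the form $(p,q)\mapsto[pq]_l$ has rank at most $M-l+1$. So the form $(L-L_t)(pq)$ has trace norm at most $C|x|$.

Let $x$ be complex with $|x|\le\eta$, for a small $\eta=\eta_I$. By lemma 3.2(i) and (18), $\operatorname{Re}L(p\bar p)\ge c_I\|p\|^2$ on $\mathcal P_d$. Therefore $\Phi_0,\ldots,\Phi_d$ exist and depend analytically on $x$. Moreover $\|2^j\Phi_j\|$ and $|4^jh_j|^{\pm1}$ for $j\le d$, and all entries of the head of $\xi$, are bounded by $C_I$.

Now let $x$ be real with $|x|=o(1)$. Lemma 3.2(ii), (18) and the trace norm bound give
$$\|2^d\Phi_d\|\le C,\qquad\frac{h_d(L)}{h_d(F_0)}\to1,\qquad a_d\to\frac14,\qquad\prod_{j\le d}\frac{h_j(L)}{h_j(F_0)}=(1+o(1))\Delta(\tau).\tag{19}$$
If $M$ is odd, then $b_d$ belongs to the head and $b_d\to0$.

Suppose in addition that $\tau\ge0$. Let $\mathcal J'$ be the block of $\mathcal J$ with indices below $d$. By lemma 3.2(i) and (18), $1\pm\mathcal J'$ is positive definite. Let $r'_\pm$ be the last diagonal entry of its inverse. We claim that
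$$a_dr'_\pm\le0.6.\tag{20}$$
For $L=L_t$, the pivots $\delta_j=1\pm b_j-a_j/\delta_{j-1}$ of $1\pm\mathcal J$ are positive up to index $d+i$, for every fixed $i$. Also $\delta_{d-1}=1/r'_\pm$. Iterating $\delta\mapsto1-1/(4\delta)$ from any point of $(0,1/2)$ leads to a non-positive value. By lemma 3.2(ii), it follows that $\liminf\delta_{d-1}\ge1/2$. Finally, $\delta_{d-1}h_{d-1}$ is the minimum of $L((1\pm z)p^2)$ over monic $p$ of degree $d-1$. By (18), passing from $L_t$ to $L$ changes both it and $h_{d-1}$ by a factor $1+o(1)$. This proves (20).

*Step 2: change of variables for a fixed tail.* Fix a real tail of $\xi$ with $|b_j|\le1$ and $0<a_j\le4$. Extend $L$ to higher degrees by the three-term recurrence. We claim that, for complex heads with $|x|\le\eta$,
$$|LT_l|\le C_I^{\,l-M}\qquad(M<l\le3m).\tag{21}$$
Write $p=p^\circ+\sum_{j>d}p_j2^j\Phi_j$ with $p^\circ\in\mathcal P_d$, and put $\|p\|_*=\|p^\circ\|+\sum_{j>d}4^{j-d}|p_j|$. Since $|4^jh_j|\le C_I16^{j-d}$, we have $|L(pq)|\le C_I\|p\|_*\|q\|_*$. Multiplication by $z$ has norm at most $C_I$. This follows from the recurrence, because $\|2^{d+1}\Phi_{d+1}\|\le C_I$ and the coefficient of $z^d$ in $p^\circ$ is at most $C2^d\|p^\circ\|$. As $\|T_j\|_*\le1$ for $j\le d$, we get $\|T_j\|_*\le C_I^{j-d}$ for $j>d$. The identity $T_{i+j}=2T_iT_j-T_{|i-j|}$, with $|i-j|\le1$, gives (21).

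The Chebyshev coefficients of $T_l''$ are at most $l^3$. So the linear map from $((L-L_t)T_l)_{l\le3m}$ to $\bar c$ is unit lower triangular, with off-diagonal entries $O(1/m)$. We may therefore use $c_{\le M}$ in place of $x$, with Jacobian one. On the complex ball $|c_{\le M}|\le\eta/2$, the tail $\bar c_{>M}$ is an analytic function of $c_{\le M}$, with $|c_l|\le C_I^{l-M}$.

By (10), $y_{\le M}=Y_M\Psi(c_{\le M})$, where $\Psi(c_{\le M})=c_{\le M}+B_M\bar c_{>M}$. Use (10) with $R=\max(4,2C_I)$. It shows that the $l$-th coordinate of $B_M\bar c_{>M}$ is $o(1)R^{l-M}$, uniformly on the ball and in the tail. By Cauchy's estimate on the ball of radius $\eta/4$, the derivative $\Psi'-\mathrm{id}$ is a sum of rank-one operators with norms $o(1)(2/R)^{M-l}$, $l\le M$. These norms sum to $o(1)$. Hence $\Psi$ is injective on the real ball of radius $\eta/4$, and $\det\Psi'\to1$. By the contraction principle, every point of norm $o(1)$ has a preimage of norm $o(1)$.

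Points of $Y_M^{-1}\mathcal B_M$ have norm $O(\lambda_M^{-1/2})=o(1)$. So for each tail, each point of $\mathcal B_M$ corresponds to exactly one head in the ball, and this head has $|x|=o(1)$. No other head contributes to the prior density. Indeed, a measure on $[-1,1]$ has $|c_l|\le C$, so by (10), $y_{\le M}\in\mathcal B_M$ forces $|c_{\le M}|=o(1)$. By (13) and (19),
$$\Bigl|\det\frac{\partial y_{\le M}}{\partial\xi_{\le M}}\Bigr|=(1+o(1))\,\Delta(\tau)^2\,\mathcal D_M,\qquad\mathcal D_M=|\det Y_M|\prod_{l=1}^M2^{l-1}h_{\lceil l/2\rceil-1}(F_0).\tag{22}$$
Note that $\mathcal D_{M+1}\asymp\mathcal D_M$.

*Step 3: integration over the tail.* Let $\mathcal J''$ be the block of $\mathcal J$ with indices above $d$. The function $U$ has bounded variation, because the Hilbert transform of $\alpha'$ is square integrable. By Cauchy interlacing, on the support of (14),
$$\operatorname{Tr}U(\mathcal J)=\operatorname{Tr}U(\mathcal J')+\operatorname{Tr}U(\mathcal J'')+O(1).$$

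Let $\omega$ be the arcsine law. On $[-1,1]$, the integral $\int\log(2|z-z'|)T_j(z')\,d\omega(z')$ equals $-T_j(z)/j$ for $j\ge1$ and vanishes for $j=0$. Since $\log\alpha'$ is $C^2$, we have $\sum_jj\,|[\log\alpha']_j|<\infty$. It follows that
$$U(z)=U_0+\int\log(2|z-z'|)\,\chi(z')\,d\omega(z')$$
for a constant $U_0$ and a bounded function $\chi$. Thus $\operatorname{Tr}U(\mathcal J')=dU_0+\int\chi\log|2^d\Phi_d|\,d\omega$. The function $\log|2^d\Phi_d|$ has $\omega$-integral zero. Its positive part is at most $2|2^d\Phi_d|^{1/2}$, which has bounded $\omega$-integral by (19) and Hölder's inequality. Hence
$$\operatorname{Tr}U(\mathcal J')=dU_0+O(1).$$
For large $N$ we also have $\prod_{j\le d}a_j^{\gamma_j-1}\asymp(h_d/h_0)^{\gamma-1}\asymp4^{-d(\gamma-1)}$. None of these constants depends on $I$.

It remains to treat the indicator in (14). Let $r''_\pm$ be the first diagonal entry of $(1\pm\mathcal J'')^{-1}$, and put $r''=\max r''_\pm$. The spectrum of $\mathcal J$ lies in $(-1,1)$ if and only if those of $\mathcal J'$ and $\mathcal J''$ do, and
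$$1\pm b_d-a_dr'_\pm-a_{d+1}r''_\pm>0.$$
This requires $|b_d|\le1$ and $a_{d+1}\le2/r''$, where $r''\ge1/2$. For $\tau\ge0$, (20) shows that $|b_d|\le0.1$ and $a_{d+1}\le0.2/r''$ are sufficient. Over either range, the integral of $a_{d+1}^{\gamma_{d+1}-1}$ is comparable to $(r'')^{-\gamma_{d+1}}$. Define
$$\Theta_d=\int1\{\operatorname{spec}\mathcal J''\subset(-1,1)\}\,(r'')^{-\gamma_{d+1}}e^{-\operatorname{Tr}U(\mathcal J'')}\prod_{j\ge d+2}a_j^{\gamma_j-1}\,da\,db.$$
Let $\mathcal Z_N$ be the normalizer of (14). Integrating over the tail and using (22), we obtain both asserted bounds under $\Pi_N$, with $\mu_n$ replaced by
$$\mu_{M,N}=\Theta_d\,e^{-dU_0}\,4^{-d(\gamma-1)}/(\mathcal Z_N\mathcal D_M).$$

*Step 4: comparison of levels and passage to the limit.* In $\Theta_d$, bound $(r'')^{-\gamma_{d+1}}$ by $2^\gamma$. Then remove the first row of $\mathcal J''$, using interlacing and the necessary condition above. This gives $\Theta_d\le C\Theta_{d+1}$. So $\mu_{M',N}\le C\mu_{M,N}$ for $M-6\le M'\le M$, and the constant of the top level serves for all levels.

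For fixed $n$, let $N\to\infty$ along a subsequence on which $\mu_{M,N}$ tends to some $\mu_n\in[0,\infty]$. The vector $y_{\le M'}$ is a weakly continuous function of $\Gamma$. By lemma 5.1, the bounds pass to the limit when integrated against continuous functions with compact support in the box. The lower bound at $\tau=0$ shows that $\mu_n<\infty$. The upper bound at $\tau=0$ shows that $\mu_n>0$, since $F_0$ lies in the support of the prior and has $y=0$. ∎
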